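# Exact Worst-Case Merge Regret for Auto-Bidding with Few Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

A bidder with a limited number of updates must reuse bids across time, and this costs value. The main theorem of *Regret-Aware Adaptive Scheduling for Resource-Constrained Auto-Bidding* bounds the cost of one merge of adjacent intervals under smoothness, curvature and slope conditions. We determine the worst-case cost of a whole schedule, assuming only continuity and diminishing returns, separately for every value–spend frontier. First, we find the exact worst-case loss of a partition in terms of the efficiency discrepancy within its intervals. It does not depend on the number of merges. Second, when the efficiency curves have total variation $W$, we show that having $K$ updates is, in the worst case, equivalent to knowing the shadow price of the budget up to uniform noise of width $W/K$. Our upper and lower bounds differ by nine updates. Under the earlier regularity conditions, these results give quadratic bounds with optimal constants. An online trigger attains the same trade-off in expectation.

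## 1 Introduction

An auto-bidder converts a fixed budget into advertising value by adjusting a bid multiplier. Serving capacity limits how often it can do so. A platform that allows $K$ updates therefore needs to know how much value this limit can destroy.

Anonymous (2026), which we call the source paper, approaches the question through *Merge Regret*, the loss in optimal value when two adjacent intervals must share a bid. Its Theorem 1 bounds this loss by a squared discrepancy in marginal efficiency, and schedules are handled by adding up the bounds. Yang et al. (2026) bound the loss of a single shared multiplier by the *dispersion* of marginal efficiency. Both results need curvature conditions, and neither determines the loss as a function of $K$.

Our starting point is that a shared bid misallocates only spend whose efficiency is close to the shadow price. The amount of such spend can be read from one curve, the optimal value as a function of the budget. This curve replaces all the curvature constants, and together with the movement of the market it determines the worst case.

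We make three contributions. (i) We replace the pairwise bound by one that covers any number of merges and is exact for every frontier (Theorem 1). (ii) We determine the worst-case loss of $K$ updates for every frontier, to within nine updates (Theorem 2). The same formula holds up to absolute constants when movement is measured in the supremum norm (Theorem 3). (iii) We derive optimal constants for smooth markets, a relative guarantee for arbitrary frontiers, and an online trigger.

## 2 Preliminaries

Bids lie in $\mathcal B=[b_0,b_1]$. A *market* has ticks $t=1,\dots,T$. Tick $t$ has a continuous nondecreasing cost $C_t$ and a continuous nonincreasing *marginal efficiency* $\rho_t\ge0$. After subtracting the cost and value at the lowest bid,
$$C_t(b_0)=0,\qquad G_t(b)=\int_{b_0}^b\rho_t\,dC_t .$$
We fix a budget $B$ with $0<B<\bar C:=\sum_tC_t(b_1)$.

A *schedule* $u\in\mathcal B^T$ has spend $C(u)=\sum_tC_t(u_t)$ and value $G(u)=\sum_tG_t(u_t)$. It makes $n(u)=\#\{t:u_t\ne u_{t+1}\}$ switches, and hence $n(u)+1$ updates. For a partition $\mathcal P$ of the ticks into intervals, $\mathcal J(\mathcal P)$ is the largest value of a schedule that is constant on each interval and spends at most $B$. With $\mathcal P_{\rm dense}$ the partition into singletons, put
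$$E(\mathcal P)=\mathcal J(\mathcal P_{\rm dense})-\mathcal J(\mathcal P),\qquad E_K=\min_{|\mathcal P|\le K}E(\mathcal P).$$
The Merge Regret $\Delta L(I,J\mid\mathcal P)$ is the decrease in $\mathcal J$ when adjacent intervals $I,J$ are merged.

**The earlier bound.** For an interval $A$, let $G_A,C_A$ be the summed responses and $\rho_A=G_A'/C_A'$. Let $x,y$ be interior optimal bids of $I,J$, with $\rho_I(x)=\rho_J(y)=\lambda\ge0$. Suppose that, on an interval containing $x$ and $y$, the responses are twice continuously differentiable and
$$C_A'>0,\quad |G_A''-\lambda C_A''|\le M_A\quad(A=I,J),\qquad |\rho_J'|\ge L>0. \tag{1}$$
Theorem 1 of the source paper states that
$$\Delta L(I,J\mid\mathcal P)\le\frac{M_I+M_J}{2L^2}\,|\rho_I(x)-\rho_J(x)|^2. \tag{2}$$

## 3 Theoretical Analysis

**Overview.** Section 3.1 summarizes a market by its frontier. Section 3.2 finds the worst-case loss of a given partition, and Section 3.3 that of the best partition with $K$ intervals. Section 3.4 draws explicit consequences and compares them with (2). Complete proofs are in Appendix B.

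### 3.1 The Value–Spend Frontier

Regard each pair $(t,b)$ as an *item* of efficiency $\rho_t(b)$, with mass distributed according to $dC_t(b)$. A schedule $u$ buys the items with $b\le u_t$. Statements about items are understood up to mass zero.

Let $\nu$ be the resulting measure on efficiencies, and let $S(r)=\nu((r,\infty))$. Rank the items by decreasing efficiency, and let $f(s)$ be the efficiency at rank $s\in[0,\bar C]$. The *frontier* is
$$F(s)=\int_0^sf .$$
It is concave, nondecreasing and Lipschitz, and it determines $\nu$. The best response to a price $r$ is
$$X_t(r)=\sup\big(\{b_0\}\cup\{b:\rho_t(b)>r\}\big).$$

**Lemma 1 (Dense Optimum).** *The schedule $X(r)$ has spend $S(r)$ and value $F(S(r))$. For any $\lambda$ with $S(\lambda)\le B\le S(\lambda-)$, there is a schedule $x$ of spend $B$ such that $\rho_t\ge\lambda$ below $x_t$ and $\rho_t\le\lambda$ above $x_t$. Its value is $\mathcal J(\mathcal P_{\rm dense})=F(B)$.*

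This is the usual fractional knapsack solution (Appendix B.1).

### 3.2 Exact Bounds for Merge Regret

Fix such an $x$, and let $\mathcal D_I=[\min_{t\in I}x_t,\max_{t\in I}x_t]$. The *discrepancy* of a partition is
$$\delta(\mathcal P)=\max_{I\in\mathcal P}\ \max_{t,t'\in I}\ \max_{b\in\mathcal D_I}|\rho_t(b)-\rho_{t'}(b)|.$$

**Definition 1 (Reversal Loss).** *With $\sup\emptyset=0$, let*
$$\Omega_F(\delta)=\sup_{\substack{0\le s<B<s'\le\bar C\\ f(s+)-f(s'-)\le\delta}}\big[F(B)+F(s+s'-B)-F(s)-F(s')\big].$$

The bracket is the loss from buying the ranks between $s$ and $s'$ in reverse order.

**Theorem 1 (Exact Merge-Loss Bound).** *Every partition of every market satisfies*
$$E(\mathcal P)\le\Omega_F(\delta(\mathcal P)).$$
*Conversely, fix any frontier $F$, budget $B$ and $\delta>0$. Over two-tick markets with frontier $F$ and $\|\rho_1-\rho_2\|_\infty\le\delta$, the supremum of the Merge Regret is $\Omega_F(\delta)$.*

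*Proof sketch.* Price each interval by its lowest efficiency curve, using a common price that exhausts the budget. All mistakes then fall in one efficiency window of width $\delta(\mathcal P)$. The worst outcome is a reversal of that window, and two ticks can force it. See Appendix B.2.

Thus arbitrarily many merges have the same worst case as one merge with the same frontier and discrepancy.

### 3.3 The Price of a Limited Update Budget

For a continuous function $g$ on $\mathcal B$ with total variation $\operatorname{TV}(g)$, define
$$\|g\|_*=\tfrac12\big(|g(b_0)|+\operatorname{TV}(g)+|g(b_1)|\big).$$
This is half the variation of $g$ extended by zero outside $\mathcal B$. It is at least $\|g\|_\infty$. The two are equal when $g$ has one sign and $|g|$ is unimodal, for example when $g$ is constant. We measure the movement of a market by
$$V=\sum_{t<T}\|\rho_{t+1}-\rho_t\|_*,\qquad V_\infty=\sum_{t<T}\|\rho_{t+1}-\rho_t\|_\infty .$$

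Cutting the cumulative movement into $K$ equal parts and applying Theorem 1 gives $E_K\le\Omega_F(V_\infty/K)$ for every $K\ge1$. The best choice of update times is governed by a different function.

**Definition 2 (Mispricing Loss).** *For $h>0$, choose $a$ such that $\frac1h\int_a^{a+h}S(r)\,dr=B$, and let*
$$\Psi_F(h)=F(B)-\frac1h\int_a^{a+h}F(S(r))\,dr .$$

Such an $a$ exists by continuity. If $a$ and $a'$ both qualify, monotonicity gives $S(a+y)=S(a'+y)$ for almost every $y\in[0,h]$, so $\Psi_F$ is well defined. It is the loss of a bidder who updates at every tick but responds to a price drawn uniformly from $[a,a+h]$.

**Theorem 2 (Worst-Case Loss of $K$ Updates).** *Fix a frontier $F$, a budget $B$, $W>0$ and $K\ge10$. Over all markets with frontier $F$ and $V\le W$, of any length $T$,*
$$\Psi_F\Big(\frac WK\Big)\ \le\ \sup E_K\ \le\ \Psi_F\Big(\frac W{K-9}\Big).$$
*The lower bound holds for every $K\ge1$. It also holds for random schedules that meet the spend and update limits only in expectation.*

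*Proof sketch.* Under a uniform random price, the bid distributions at consecutive ticks are close. Coupling them gives at most $W/h$ switches in expectation. A splitting argument on the circle then produces one deterministic schedule that spends exactly $B$, at the cost of eight more switches. For the lower bound, the efficiency curves drift at constant speed, so a held bid sweeps uniformly through the possible prices. See Appendices B.3–B.5.

For example, suppose $B=S(\lambda)$ and $\nu([\lambda-y,\lambda])=\nu([\lambda,\lambda+y])=y^p$ for $0\le y\le h/2$, where $p>0$. Direct integration gives
$$\Psi_F(h)=\frac{p}{(p+1)(p+2)}\Big(\frac h2\Big)^{p+1}.$$
Theorem 2 then gives both the rate $K^{-(p+1)}$ and its leading constant. The quadratic rate is the case $p=1$.

The same function describes the larger class of markets in which only $V_\infty$ is bounded.

**Theorem 3 (Supremum-Norm Movement).** *Fix $F$, $B$, $W>0$ and $K\ge10$. Over all markets with frontier $F$ and $V_\infty\le W$,*
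$$\Psi_F\Big(\frac WK\Big)\ \le\ \sup E_K\ \le\ 32\,\Psi_F\Big(\frac{36W}{K-9}\Big).$$

*Proof sketch.* Mix a schedule that only underbids with one that only overbids. One of them may need many switches, but its weight is then proportionally small. See Appendix B.6.

### 3.4 Explicit Constants

**Corollary 1 (Smooth Markets).** *Suppose every tick has twice continuously differentiable responses on $\mathcal B$, with $\rho_t(x_t)=\lambda$, $C_t'>0$, $|G_t''-\lambda C_t''|\le M_t$ and $|\rho_t'|\ge L>0$. Put $\overline M=\sum_tM_t$. Then*
$$E(\mathcal P)\le\frac{\overline M}{8L^2}\,\delta(\mathcal P)^2,\qquad E_K\le\frac{\overline M}{24L^2}\Big(\frac{V}{K-9}\Big)^2\quad(K\ge10).$$
*If $\mathcal P$ merges only two ticks $t,t'$, then*
$$E(\mathcal P)\le\frac{M_tM_{t'}}{M_t+M_{t'}}\cdot\frac{\delta(\mathcal P)^2}{2L^2}.$$
*None of the three coefficients can be reduced.*

The last coefficient is at least four times smaller than the one in (2), and the ratio is unbounded for unbalanced ticks. However, $\delta(\mathcal P)$ is the largest discrepancy between the two optimal bids, while (2) reads it at one of them. For that reading, the optimal coefficient is as follows.

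**Proposition 1 (Optimal Form of the Earlier Bound).** *Under the hypotheses of (2) alone, $M_I+M_J$ can be replaced by $\max(M_I,M_J)$. This is best possible for all $M_I,M_J,L>0$.*

A logarithmic scale gives a guarantee that does not depend on the frontier. For positive efficiencies, define
$$V_{\log}=\sum_{t<T}\|\log\rho_{t+1}-\log\rho_t\|_*,\qquad \Gamma(h)=\max_{0\le y\le h}\Big(1-\frac yh\Big)(1-e^{-y})\le\frac h4 .$$

**Corollary 2 (Relative Loss).** *For $W>0$ and $K\ge10$, over all markets with $V_{\log}\le W$ and all budgets,*
$$\Gamma\Big(\frac WK\Big)\le\sup\frac{E_K}{F(B)}\le\Gamma\Big(\frac W{K-9}\Big).$$

These three statements are proved in Appendices B.7–B.9. Appendix C computes $V_{\log}$ for the source paper's exponential model.

## 4 Algorithm Design

### 4.1 Online Triggering

Fix $h$ and the window $[a,a+h]$ of Definition 2. Let $R$ be uniform on the window, and let $\mu_t$ be the law of $X_t(R)$. The trigger applies lazy sampling (see Sherman & Koren, 2021) to these laws.

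**Algorithm 1.** Draw $u_1\sim\mu_1$. At each tick $t\ge2$:

1. Observe $\rho_t$ and form $\mu_t$.
2. Keep the previous bid with probability $\frac{d(\mu_{t-1}\wedge\mu_t)}{d\mu_{t-1}}(u_{t-1})$, where $\wedge$ denotes the minimum of two measures.
3. Otherwise draw $u_t$ from the normalized measure $(\mu_t-\mu_{t-1})^+$.

**Lemma 2 (Trigger Guarantee).** *On a fixed market, Algorithm 1 satisfies*
$$\mathbb E\,C(u)=B,\qquad\mathbb E\,G(u)=F(B)-\Psi_F(h),\qquad\mathbb E\,n(u)\le V/h .$$

The trigger needs the frontier to place its window, but it never reads a future curve. For $K\ge2$ and $h=W/(K-1)$, it makes at most $K$ updates in expectation whenever $V\le W$. By Theorem 2, when both limits are imposed in expectation, knowing the future curves is worth at most one update in the worst case.

### 4.2 Offline Rounding to Hard Constraints

**Lemma 3 (Rounding).** *Let $u$ be a random schedule with $\mathbb E\,C(u)=B$ and $\mathbb E\,n(u)\le N$, where $N$ is an integer. Some deterministic schedule $w$ has $C(w)=B$, $G(w)\ge\mathbb E\,G(u)$ and $n(w)\le N+8$.*

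*Proof sketch.* Reduce to a mixture of three schedules and splice them together. Four cuts per splice divide spend, value and switches in the required proportion. See Appendix B.4.

## 5 Conclusion

The frontier and the movement of the efficiency curves determine the worst-case cost of sharing bids. For a given partition, it is the cost of reversing one efficiency window. For $K$ well-placed updates, it is the cost of uniform noise in the shadow price.

Our results concern one budget and known response curves. The hard-constraint guarantee is offline, while the online trigger meets its constraints in expectation. We do not claim that the constants 9, 32 and 36 are optimal.

## A Related Work

### A.1 Shared Multipliers and Curvature

The scheduling problem, Merge Regret and the use of efficiency discrepancies come from the source paper. Proposition 1 sharpens one step of its proof.

The closest other result is Theorem 5.2 of Yang et al. (2026). It treats a single multiplier and assumes strongly concave per-tick Lagrangians. It uses a weighted variance of efficiencies where Theorem 1 uses a maximum, so it can be smaller on particular markets. Our results cover general partitions, need no strong concavity, and have matching lower bounds for each frontier.

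### A.2 Limited Switching and Moving Markets

Gaitonde et al. (2022) bound pacing regret by a path length, without an update limit. Simchi-Levi et al. (2019) combine resource constraints with limited switches when an unknown stochastic model must be learned.

Reducing switches by perturbation and coupling is an established idea (Kalai & Vempala, 2005; Geulen et al., 2010; Sherman & Koren, 2021), recently used for dynamic regret by Mhaisen & Iosifidis (2026). Our contribution is to show that uniform noise in the shadow price is extremal for every frontier, and that its performance survives hard constraints. The constant $1/24$ is half the classical uniform quantization constant (Bennett, 1948). The circle argument in Appendix B.4 is due to Stromquist & Woodall (1985); we repeat it because our densities are signed.

## B Proofs of Theoretical Results

### B.1 Proof of Lemma 1 and Basic Facts

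The schedule $X(r)$ buys exactly the items of efficiency above $r$, which proves the first claim. Replacing $>$ by $\ge$ in the definition of $X(\lambda)$ gives a schedule of spend $S(\lambda-)$. Interpolate between these two schedules until the spend is $B$. The resulting $x$ has the stated threshold property and value $F(B)$. No set of items of mass at most $B$ has greater value. ∎

**Loss identity.** Let $\Lambda(u)$ be the integral of $|\rho_t(b)-\lambda|$ over the items bought by exactly one of $u$ and $x$. The threshold property gives
$$F(B)-G(u)=\Lambda(u)+\lambda\,(B-C(u)). \tag{3}$$

**Mispricing identity.** Write $\nu=\nu_1+\nu_0$, where $\nu_1$ comes from the items bought by $x$. For $R$ uniform on $[a,a+h]$, put $\phi(r)=\Pr(R<r)$. By Fubini's theorem, $\int\phi\,d\nu=B$ and $\mathbb E\,F(S(R))=\int r\phi(r)\,d\nu$. Hence
$$m:=\int(1-\phi)\,d\nu_1=\int\phi\,d\nu_0,$$
and, for every real $c$,
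$$\Psi_F(h)=\int(r-c)(1-\phi)\,d\nu_1+\int(c-r)\phi\,d\nu_0. \tag{4}$$

**Realization.** Let $\xi_1,\dots,\xi_k$ be finite measures on $[r_0,r_1]$. There are a continuous nonincreasing surjection $g:[0,1]\to[r_0,r_1]$ and continuous nondecreasing costs $C_i$ such that $g$ maps $dC_i$ to $\xi_i$.

This is immediate if $r_0=r_1$. Otherwise let $\xi$ be Lebesgue measure on $[r_0,r_1]$ plus $\sum_i\xi_i$, with total mass $Z$. Let $g$ be the nonincreasing quantile function of $\xi/Z$. It is continuous because $\xi$ has full support. Take $dC_i(b)=Z\frac{d\xi_i}{d\xi}(g(b))\,db$.

### B.2 Proof of Theorem 1

**Confining mistakes to one window.** Put $\delta=\delta(\mathcal P)$. If $\mathcal D_I$ is a point, let $u_I$ be that point. For any other interval, let $\underline\rho_I=\min_{t\in I}\rho_t$. At each interior point of $\mathcal D_I$, some tick of $I$ has efficiency at most $\lambda$ and some tick has efficiency at least $\lambda$. Therefore $\lambda-\delta\le\underline\rho_I\le\lambda$ on $\mathcal D_I$.

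Bidding the left endpoints of all the $\mathcal D_I$ spends at most $B$, and bidding the right endpoints spends at least $B$. Apply the construction of Lemma 1 to the pairs $(C_I,\underline\rho_I)$ on these domains. It gives a price $a\in[\lambda-\delta,\lambda]$ and bids $u_I\in\mathcal D_I$ of total spend $B$. Within $\mathcal D_I$, we have $\underline\rho_I\ge a$ below $u_I$ and $\underline\rho_I\le a$ above it.

Items below $\mathcal D_I$ have efficiency at least $\lambda\ge a$. Items above it have efficiency at most $\lambda\le a+\delta$. Consequently,
$$\text{bought items have efficiency}\ge a,\qquad\text{unbought items have efficiency}\le a+\delta. \tag{5}$$

**Bounding the loss.** Let $s=S(a+\delta)$ and $s'=S(a-)$. By (5), $s\le B\le s'$, and $u$ buys the ranks $[0,s]$ together with mass $B-s$ from the ranks $[s,s']$. The least valuable choice is the last $B-s$ of these ranks, so
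$$G(u)\ge F(s)+F(s')-F(s+s'-B).$$
If $s=B$ or $s'=B$, the loss is zero. Otherwise $f(s+)\le a+\delta$ and $f(s'-)\ge a$, so the loss is at most $\Omega_F(\delta)$.

**Exactness.** If Definition 1 has no admissible pair, there is nothing to prove. Otherwise take an admissible pair $s,s'$, and put $c=s+s'-B$, $A=f(s+)$ and $A'=f(s'-)$. Using realization, build two ticks on four consecutive stretches of the bid axis.

1. Both efficiency curves descend together from $f(0+)$ to $A$. Tick 1 sells the ranks $[0,s]$.
2. The curve $\rho_1$ stays at $A$, while $\rho_2$ descends to $A'$. Tick 2 sells the ranks $[c,s']$.
3. The curve $\rho_2$ stays at $A'$, while $\rho_1$ descends to $A'$. Tick 1 sells the ranks $[s,c]$.
4. Both curves descend together to $f(\bar C-)$. Tick 1 sells the remaining ranks.

On each stretch, the other tick's cost is constant. The market has frontier $F$, and $\|\rho_1-\rho_2\|_\infty=A-A'\le\delta$. A common bid exhausts the budget at the end of the second stretch, with value $F(s)+F(s')-F(c)$. The Merge Regret is therefore the bracket in Definition 1. Taking the supremum completes the proof. ∎

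### B.3 Proof of Lemma 2

**Clipping does not increase movement.** Let $\rho,\tilde\rho$ be continuous and nonincreasing. Extend $g=\rho-\tilde\rho$ and $g_c=\min(\rho,c)-\min(\tilde\rho,c)$ by zero outside $\mathcal B$. We claim that $\|g_c\|_*\le\|g\|_*$.

Let $b^*$ be the first bid at which both curves are at most $c$, or $b_1$ if there is none. One of the curves exceeds $c$ throughout $[b_0,b^*)$. Hence $g_c$ is monotone on $(-\infty,b^*]$. Its variation there is $|g_c(b^*)|\le|g(b^*)|$, which is at most the variation of $g$ there.

On $[b^*,\infty)$, either $g_c=g$, or $b^*=b_1$ and the only variation is a jump of size $|g_c(b_1)|\le|g(b_1)|$. This proves the claim. Clipping from below is symmetric.

**Counting switches.** For $b\in[b_0,b_1)$, we have $X_t(R)>b$ exactly when $\rho_t(b)>R$. So the survival function of $\mu_t$ is $\phi\circ\rho_t$ on this interval. It is 1 to the left and 0 to the right. The total variation distance between two laws is half the variation of the difference of their survival functions. Since $a+h\phi$ is the operation of clipping to $[a,a+h]$,
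$$d_{\rm TV}(\mu_t,\mu_{t+1})=\|\phi\circ\rho_t-\phi\circ\rho_{t+1}\|_*\le\|\rho_t-\rho_{t+1}\|_*/h .$$

By induction, $u_t$ has law $(\mu_{t-1}\wedge\mu_t)+(\mu_t-\mu_{t-1})^+=\mu_t$. It is redrawn with probability $d_{\rm TV}(\mu_{t-1},\mu_t)$. Summing gives the switch bound. The spend and value follow from Lemma 1 and Definition 2. ∎

### B.4 Proof of Lemma 3

We use the theorem of Hobby & Rice (1965): for $k$ integrable real functions on an interval, there is a $\pm1$-valued function with at most $k$ sign changes that is orthogonal to all of them.

**Splitting a circle.** Given three integrable functions on a circle and $\theta\in[0,1]$, some union of at most two arcs carries $\theta$ times each integral.

To see this, let $\Theta$ be the set of $\theta$ for which it holds. It contains 1, is closed by compactness, and is invariant under $\theta\mapsto1-\theta$ by complementation. If $\theta\in\Theta$, lay its arcs end to end and apply Hobby–Rice. This gives at most five arcs, and each sign carries $\theta/2$ times every integral. One sign has at most two arcs, so $\theta/2\in\Theta$. Thus $\Theta$ contains all dyadic fractions and equals $[0,1]$.

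**Splicing two schedules.** Given $u,u'$ and $\theta\in[0,1]$, we construct $w$ with
$$\begin{aligned}C(w)&=\theta C(u)+(1-\theta)C(u'),\\ G(w)&\ge\theta G(u)+(1-\theta)G(u'),\\ n(w)&\le\theta n(u)+(1-\theta)n(u')+5.\end{aligned} \tag{6}$$

Form a circle of $2T-1$ unit cells: tick 1, a gap, tick 2, and so on to tick $T$. Define three functions. On tick $t$ they equal $C_t(u_t)-C_t(u'_t)$, $G_t(u_t)-G_t(u'_t)$ and 0. On the gap after tick $t$ they equal 0, 0 and $\mathbf 1[u_t\ne u_{t+1}]-\mathbf 1[u'_t\ne u'_{t+1}]$.

Split the circle as above, obtaining a set $A$ with at most four boundary points. Give each cell the weight $y\in[0,1]$ equal to its length inside $A$. Counting $u$ with weight $y$ and $u'$ with weight $1-y$ in each cell reproduces the three averages in (6).

Now vary only the fractional tick weights, maximizing value while holding spend fixed. This linear program has one equality constraint, so some optimum has at most one fractional weight. Let $w_t=u_t$ where the weight is 1, and $w_t=u'_t$ where it is 0. At the fractional tick, choose a bid whose cost is the weighted cost. Its value is at least the weighted value, because $G_t$ is a concave function of $C_t$. The first two lines of (6) follow.

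Call a gap *clean* if its closed cell contains no boundary point of $A$ and both adjacent ticks have the same final weight as the gap. At a clean gap, the switch indicator of $w$ equals the weighted indicator. Any other gap adds at most one. We count the other gaps.

- A gap containing a boundary point is charged to that point.
- A tick with no interior boundary point agrees with every adjacent gap that is free of boundary points.
- A tick with at least two interior boundary points pays for both adjacent gaps.
- A tick with exactly one interior boundary point has one end in $A$ and the other outside. If its final weight is 0 or 1, it spoils at most one gap that is free of boundary points. If its final weight is fractional, it spoils at most two.

At most one tick remains fractional, so at most $4+1$ gaps are not clean. This proves (6).

**Removing randomness.** The mean of the bounded vector $(C(u),G(u),n(u))$ is a convex combination of finitely many of its values. Maximize the mean value over mixtures of the corresponding schedules, holding the mean spend and mean switch count fixed. With the normalization there are three equality constraints, so some optimum uses at most three schedules.

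If there are three, splice the two lightest, whose total weight is at most $2/3$. Then splice the result with the third. The final schedule has at most $N+\frac23\cdot5+5<N+9$ switches. If there are fewer than three, at most one splice is needed. ∎

### B.5 Proof of Theorem 2

**Upper bound.** Apply Lemma 2 with $h=W/(K-9)$, and then Lemma 3 with $N=K-9$. The resulting schedule spends $B$, makes at most $K$ updates, and loses at most $\Psi_F(h)$.

**A drifting market.** Fix $T$. Apply realization to the translates of $\nu/T$ by $-tW/T$, for $t=1,\dots,T$, and put $\rho_t=g+tW/T$. Each tick then has efficiency measure $\nu/T$. The frontier is $F$, and $V\le W$. Negative efficiencies occur only on a set of mass zero. By Appendix B.3, replacing them by 0 does not increase $V$.

For a schedule $u$, write $\sigma_t=TC_t(u_t)$ and $r_t=g(u_t)+tW/T$. Then
$$G_t(u_t)=F(\sigma_t)/T,\qquad S(r_t)\le\sigma_t\le S(r_t-).$$

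**A chord of the frontier.** Let $h=W/K$, with window $[a,a+h]$. Let $\ell$ be the affine function that agrees with $F$ at $S(a+h)$ and $S(a)$. If these points coincide, they equal $B$, and we take a supporting line there. In either case $\ell$ is nondecreasing.

Put $H=(F-\ell)^+$. By concavity, $H$ is unimodal, equals $F-\ell$ on $[S(a+h),S(a)]$, and vanishes outside the interior of that interval. Also $H\le F(\bar C)$. Therefore
$$Q:=\int_{\mathbb R}H(S(r))\,dr=h\big(F(B)-\Psi_F(h)-\ell(B)\big).$$

**The gain from one update.** Consider a run $I$ of ticks with a constant bid. Along it, $r_t$ increases in steps of $W/T$. For $r_t<r<r_{t+1}$ we have $\sigma_{t+1}\le S(r)\le\sigma_t$, and hence
$$H(S(r))\ge\min\{H(\sigma_t),H(\sigma_{t+1})\}.$$
The sequence $(H(\sigma_t))_{t\in I}$ is unimodal. So the sum of these consecutive minima is the sum of the sequence less one largest term. Integrating over $r$ gives
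$$\frac1T\sum_{t\in I}H(\sigma_t)\le\frac QW+\frac{F(\bar C)}T .$$

Since $F\le\ell+H$, summing over the runs yields
$$G(u)\le\ell(C(u))+(n(u)+1)\Big(\frac QW+\frac{F(\bar C)}T\Big).$$
The right side is affine and nondecreasing in spend and updates. Thus $\mathbb E\,C(u)\le B$ and $\mathbb E\,n(u)+1\le K$ imply
$$\mathbb E\,G(u)\le F(B)-\Psi_F(W/K)+KF(\bar C)/T .$$
Let $T\to\infty$. ∎

### B.6 Proof of Theorem 3

The lower bound follows from Theorem 2 because $V_\infty\le V$. For the upper bound, set $h=36W/(K-9)$. By Lemma 3, it suffices to find a random schedule with mean spend $B$, mean loss at most $32\Psi_F(h)$, and at most $36W/h$ switches on average.

**Setup.** Since $S(a+h)\le B\le S(a)$, we may take $\lambda\in[a,a+h]$ in Lemma 1. Write $\lambda=a+\theta h$. Let $\Psi_1$ and $\Psi_0$ be the two nonnegative terms of (4), in order, at $c=\lambda$. By (3), the mean loss of a schedule with mean spend $B$ is its mean $\Lambda$.

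We may assume $\theta\le1/2$. Otherwise, negate bids and efficiencies and exchange bought with unbought items. This replaces $\theta$ by $1-\theta$ and preserves $\Lambda$, $\Psi_0+\Psi_1$, switches and balance of spend. The argument below does not use the sign of the efficiencies.

For $\varepsilon>0$, group the ticks by the integer part of $\varepsilon^{-1}\sum_{j<t}\|\rho_{j+1}-\rho_j\|_\infty$. Call the groups *$\varepsilon$-blocks*. They have at most $W/\varepsilon$ boundaries, and curves in one block differ by at most $\varepsilon$.

**Underbidding.** Let $u^-$ bid the minimum of the $x_t$ on each $h/4$-block. It buys a subset of the items of $x$. Let $p$ be the omitted mass. Omitted items have efficiency at most $\lambda+h/4$, where $1-\phi\ge1/4$. Hence
$$p\le4m,\qquad\Lambda(u^-)\le4\Psi_1,\qquad n(u^-)\le4W/h .$$
If $p=0$, we are done. Otherwise $m>0$. Since $\phi\le\theta$ on the support of $\nu_0$, this forces $\theta>0$.

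**Overbidding.** For a price $r^*<\lambda$, let $u^+$ bid the maximum of the $X_t(r^*)$ on each $\theta h/4$-block. It buys every item of efficiency above $r^*$, including all the items of $x$. It buys none of efficiency below $r^*-\theta h/4$.

Let $q$ be its extra mass. Play $u^+$ with probability $\pi=p/(p+q)$, and $u^-$ otherwise. The mean spend is $B$. We choose $r^*$ in two cases.

*Case 1: $\int_{r>a+\theta h/2}\phi\,d\nu_0\ge m/2$.* Take $r^*=a+\theta h/2$. Then $q\ge m/(2\theta)$, so $\pi\le8\theta$. All extra items have $\phi\ge\theta/4$. Therefore $\pi\Lambda(u^+)\le8\theta\cdot(4/\theta)\Psi_0=32\Psi_0$.

*Case 2: otherwise.* At least half the mass of $\phi\,d\nu_0$ lies at distance at least $\theta h/2$ from $\lambda$, so $\Psi_0\ge m\theta h/4$. Take $r^*=a$. Then $q\ge m/\theta$, so $\pi\le4\theta$. Extra items have efficiency within $5\theta h/4$ of $\lambda$, and $\pi q\le p\le4m$. Therefore $\pi\Lambda(u^+)\le5m\theta h\le20\Psi_0$.

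In both cases, the mean loss is at most $4\Psi_1+32\Psi_0\le32\Psi_F(h)$. The mean number of switches is at most $4W/h+8\theta\cdot4W/(\theta h)=36W/h$. ∎

### B.7 Proof of Corollary 1

**Density of efficiencies.** The derivative of $G_t-\lambda C_t$ is $(\rho_t-\lambda)C_t'$, and it vanishes at $x_t$. Hence
$$L|b-x_t|\,C_t'(b)\le|\rho_t(b)-\lambda|\,C_t'(b)\le M_t|b-x_t| .$$
So $C_t'\le M_t/L$, and the efficiency measure of tick $t$ has density at most $M_t/L^2$.

**A given partition.** Take the schedule $u$ from (5). Relative to $x$, it drops some mass $z$ and adds the same mass. If $z=0$, there is no loss. Otherwise let $\kappa_-$ and $\kappa_+$ be the sums of $M_t/L^2$ over the ticks with $u_t<x_t$ and $u_t>x_t$, respectively.

By (5) and the density bounds, the dropped value is at most $z(a+\delta)-z^2/(2\kappa_-)$. The added value is at least $za+z^2/(2\kappa_+)$. Maximizing the difference over $z$ gives
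$$E(\mathcal P)\le\frac{\kappa_-\kappa_+}{\kappa_-+\kappa_+}\cdot\frac{\delta^2}2\le\frac{\overline M\delta^2}{8L^2}.$$
Singleton intervals keep their bids, so the bound for two ticks follows too.

**The best partition.** Put $c=a+h/2$ in (4) and discard the negative parts of the integrands. This gives
$$\Psi_F(h)\le\frac{2\overline M}{L^2}\int_0^{h/2}y\Big(\frac12-\frac yh\Big)dy=\frac{\overline Mh^2}{24L^2}.$$
Apply Theorem 2. If $V=0$, the first bound already gives $E_K=0$.

**Optimality.** Take $\rho_t(b)=\lambda-L(b-x_t)$ and $C_t'=M_t/L$. Choose $\mathcal B$ to contain all the $x_t$ in its interior, $\lambda$ large enough that efficiencies are positive, and $B=C(x)$. By (3), every feasible $u$ loses at least $\frac12\sum_tM_t(u_t-x_t)^2$.

For two ticks with $|x_1-x_2|=\delta/L$, minimizing over a common bid gives the two-tick bound with equality. Taking $M_1=M_2$ gives the coefficient $1/8$.

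Finally, take $M_t=\overline M/T$ and $x_t=tW/(LT)$, so that $V\le W$. The squared distances from $j$ consecutive integers to any point sum to at least $(j^3-j)/12$. By convexity,
$$E_K\ge\frac{\overline MW^2}{24L^2}\Big(\frac1{K^2}-\frac1{T^2}\Big).$$
Letting $T\to\infty$ and then $K\to\infty$ shows that $1/24$ is optimal. ∎

### B.8 Proof of Proposition 1

As in the source paper, choose a common bid $z$ between $x$ and $y$ that preserves the pair's spend, and leave the other bids unchanged. Taylor's theorem for $G_A-\lambda C_A$ bounds the loss by
$$\tfrac12M_I(z-x)^2+\tfrac12M_J(z-y)^2\le\tfrac12\max(M_I,M_J)(x-y)^2. \tag{7}$$
Also $L|x-y|\le|\rho_J(y)-\rho_J(x)|=|\rho_I(x)-\rho_J(x)|$. This proves the bound.

For optimality, take two ticks with $x\ne y$ and
$$C_I'=c,\quad\rho_I(b)=\lambda-\frac{M_I}c(b-x),\qquad C_J'=\frac{M_J}L,\quad\rho_J(b)=\lambda-L(b-y).$$
Choose $\lambda$ large enough that efficiencies are positive, and set $B=C_I(x)+C_J(y)$. Condition (1) holds. The best common bid is the one that spends $B$, so the Merge Regret equals the left side of (7). This bid tends to $y$ as $c\to0$ and to $x$ as $c\to\infty$. ∎

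### B.9 Proof of Corollary 2

Repeat Appendices B.3 and B.5 with $\log\rho_t$ in place of $\rho_t$ and $S(e^r)$ in place of $S(r)$. The drifting market is now $\log\rho_t=g+tW/T$ and needs no clipping. Lemma 3 is unchanged. This proves Theorem 2 with $V_{\log}$ in place of $V$, and with the mispricing loss defined by a price whose logarithm is uniform on $[a,a+h]$.

Identity (4) holds for this price. At $c=e^a$, its second term is nonpositive. For $r=e^{a+y}$ with $0\le y\le h$, the first integrand is
$$r(1-e^{-y})(1-y/h)\le r\,\Gamma(h).$$
For other $r$ it is nonpositive. Since $\int r\,d\nu_1=F(B)$, the mispricing loss is at most $\Gamma(h)F(B)$.

Conversely, fix $0<\eta<y<h$. Let $\nu$ have mass $B$ at $e^y$ and mass $B(h-y)/\eta$ at $e^\eta$. Then $a=0$ balances the budget, and the relative mispricing loss is $(1-y/h)(1-e^{\eta-y})$. Let $\eta\to0$ and maximize over $y$. ∎

## C Application to the Exponential Bidding Model

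The source paper uses $G_t(b)=\alpha_t(1-e^{-\beta_tb})$ and $C_t(b)=\gamma_tb(1-e^{-\beta_tb})$ with positive parameters. Take $b_0>0$. The costs are increasing, and
$$\log\rho_t(b)=\log\frac{\alpha_t}{\gamma_t}-\log b-k(\log\beta_t+\log b),\qquad k(z)=\log\Big(2+\sum_{j\ge1}\frac{e^{jz}}{(j+1)!}\Big).$$
The function $k$ is increasing, so the model satisfies Section 2 after normalization. Normalizing leaves losses unchanged and lowers the dense value. The upper bound of Corollary 2 therefore also holds relative to the unnormalized dense value.

The function $k$ is also convex, being the logarithm of a sum of exponentials. Hence $\Delta_t=\log\rho_{t+1}-\log\rho_t$ is monotone in $b$, and
$$V_{\log}=\frac12\sum_{t<T}\Big(|\Delta_t(b_0)|+|\Delta_t(b_1)-\Delta_t(b_0)|+|\Delta_t(b_1)|\Big).$$
Two evaluations per tick thus certify that some schedule with at most $K$ updates, $K\ge10$, keeps at least a fraction $1-V_{\log}/(4(K-9))$ of the dense value, at every feasible budget.
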